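# A GENETIC ALGORITHM THAT ATTAINS THE GOEMANS–WILLIAMSON RATIO

Claude

*Autonomous unpublished manuscript*

This paper studies a genetic algorithm on binary strings whose population is divided into demes. The crossover is the ordinary one-point or uniform crossover, the selection is weak, and each locus mutates at the least rate that keeps its diversity above a fixed level. Let the fitness function take values in $[0,1]$ and be invariant under complementation. We prove that, with polynomial population size and running time, the consensus string of the population has nearly the law of the random hyperplane rounding of an almost optimal solution of a semidefinite program. The algorithm sees only fitness values, yet it attains in expectation every ratio below the Goemans–Williamson constant $0.878\ldots$ for the maximum cut problem with nonnegative weights. The degrees of the polynomials are very large. We also construct weighted bipartite graphs on which single-flip simulated annealing, started uniformly and run with any nonincreasing temperature schedule, stays below the ratio $1/2+o(1)$ for a stretched exponential time. On these graphs the genetic algorithm finds a maximum cut in polynomial time with probability at least $9/10$.

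*Key words and phrases.* Genetic algorithms, crossover, genetic drift, maximum cut, simulated annealing.

**1. Introduction.** Cerf [3] proved that a genetic algorithm which combines crossover with the preservation of diversity converges to the global maxima of any fitness function. His theory is asymptotic, and he singled out the lack of effective probability bounds for real optimization problems as a major gap. He also showed, on a space of sixteen points, that a cooperating population can converge faster than independent runs of simulated annealing. This leaves open how much such cooperation can achieve in polynomial time on a hard problem.

Many bounds on running times have been obtained since. Crossover gives an exponential gain on specially designed functions [8] and on the Ising model on binary trees [21], and a polynomial gain for shortest paths [6]. These problems are easy for other methods.

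The maximum cut problem is a harder test. A random cut achieves the ratio $1/2$. Goemans and Williamson [7] reached $\alpha=0.878\ldots$ by solving a semidefinite program and rounding its solution with a random hyperplane. No larger constant is achievable in polynomial time under the unique games conjecture and $\mathrm P\ne\mathrm{NP}$ [10], and a recent preprint [17] removes the first assumption. The worst-case guarantees that we know for general-purpose evolutionary algorithms are half of the total weight plus terms of lower order [23].

We show that a genetic algorithm can come arbitrarily close to $\alpha$. The algorithm is a Wright–Fisher model with several demes, which interact through a single rule: a locus mutates only as much as is needed to preserve its diversity. The answer is the consensus string, which carries the majority allele at each locus. The state of the algorithm is the population and nothing else.

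Each genetic force performs one part of the method of Goemans and Williamson.

1. The biases of a locus in the different demes form the vector attached to this locus.
2. The crossover keeps the loci almost independent within a deme, so that selection acts linearly on these vectors.
3. The mutation rates are the Lagrange multipliers of the semidefinite program.
4. Genetic drift supplies a logarithmic barrier. It also gives each deme a random orientation, so that the majority vote becomes a random hyperplane.

On the other side, we prove that simulated annealing with a monotone schedule guarantees no constant ratio above $1/2$ in polynomial time. Earlier lower bounds for annealing concern matchings [20], cliques [9] and independent sets [5].

Several ingredients come from earlier work. Near independence of the loci under weak selection is classical [15], and we quantify it with random partitions as in Rabani, Rabinovich and Sinclair [18]. Mutation guided by diversity appears in [22] and voting in [19]. Cerf [4] proposed, as a heuristic, to hold the mutation rate at a critical value. Feedback that equalizes amplitudes is a heuristic for analog spin systems [12]. The vector dynamics we obtain is a noisy projected power iteration [1] on the Burer–Monteiro factorization [2]; a Langevin algorithm for that factorization is analyzed in [13]. Our Lyapunov function is the free energy of a Gaussian gradient flow [11]. What is new here is the proof that a finite population under genetic operators performs the whole computation, rounding included, together with the lower bound for annealing.

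The results have limits. Our exponents are far too large for practice, and we have not tried to reduce them. The theorem describes the power of the genetic operators and is not a new bound on query complexity, since a cut function can be reconstructed from quadratically many values. Our proof needs the crossover, but we do not show that every algorithm without crossover fails. Schedules with reheating are not covered by the lower bound.

The model is defined in Sections 2–4, and the results are stated in Sections 5 and 6. Sections 7–10 contain the estimates from which the main theorem is deduced in Section 11. Section 12 treats simulated annealing. Two consequences of the main theorem are proved in the Appendix.

*General conventions.* We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$. The total variation distance is $d(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$. The centered Gaussian law with covariance $C$ is $\mathcal N(C)$. All constants implicit in $O(\cdot)$ are absolute.

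**2. The fitness landscape.**

DEFINITION 2.1. A fitness landscape consists of:

(i) the space $E=\{-1,1\}^N$, where $N\ge2$;

(ii) a function $f:E\to[0,1]$ such that $f(-x)=f(x)$;

(iii) the law of a random subset $K$ of $\{1,\dots,N\}$, the crossover mask, such that
$$r=\min_{i\ne j}P(K\text{ contains exactly one of }i,j)>0.$$

The uniform crossover has $r=1/2$. The one-point crossover, where $K=\{1,\dots,k\}$ with $k$ uniform in $\{1,\dots,N\}$, has $r=1/N$. An arbitrary function $F:E\to[0,1]$ is brought into the form (ii) by adding one locus and putting $f(x_0,x)=F(x_0x)$.

Our main example is the *cut function* of a graph with weights $w_{ij}\ge0$ and total weight $W>0$:
$$f(x)=\frac1W\sum_{i<j}w_{ij}\,\frac{1-x_ix_j}{2}.$$

Let $f_0$ be the average of $f$ over $E$. The matrix $J$ of pairwise interactions is defined by
$$J_{ii}=0,\qquad J_{ij}=2^{-N}\sum_{x\in E}f(x)x_ix_j\quad(i\ne j).$$
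Parseval's identity gives $\|J\|\le\|J\|_F\le1$. If $f$ is quadratic, then $f(x)=f_0+\frac12\langle J,xx^{\mathsf T}\rangle$.

Let $\mathcal C$ be the set of positive semidefinite $N\times N$ matrices whose diagonal entries are at most $1$. The semidefinite relaxation consists in maximizing $\langle J,C\rangle$ over $\mathcal C$. For a positive integer $l$, put
$$\Phi(C)=\langle J,C\rangle+\frac1{2l}\ln\det C .$$
This function is strictly concave on the positive definite matrices. Let $C^*$ be its unique maximizer in $\mathcal C$.

LEMMA 2.2. *The matrix $C^*$ has unit diagonal. For every $C\in\mathcal C$,*
$$\langle J,C\rangle\le\langle J,C^*\rangle+\frac N{2l},\qquad d\big(\mathcal N(C),\mathcal N(C^*)\big)^2\le\frac l2\big(\Phi(C^*)-\Phi(C)\big).$$

PROOF. Raising a diagonal entry increases the determinant and leaves $\langle J,\cdot\rangle$ unchanged, which gives the first claim. The first-order condition at $C^*$ reads
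$$\langle J,C^*-C\rangle\ge\frac1{2l}\big(\operatorname{tr}(C^{*-1}C)-N\big).$$
It implies the first inequality. It also gives
$$l\big(\Phi(C^*)-\Phi(C)\big)\ge\tfrac12\big(\operatorname{tr}(C^{*-1}C)-N-\ln\det(C^{*-1}C)\big).$$
The right side is the relative entropy of $\mathcal N(C)$ with respect to $\mathcal N(C^*)$, and Pinsker's inequality concludes. $\square$

**3. The population space.** The integer $l$ determines the selection intensity $s$, the deme size $m$ and the number of generations $T$:
$$s=l^{-110},\qquad m=l/s^2,\qquad T=l^9/s. \tag{1}$$
A population consists of $m$ demes, each of which is an $m$-tuple of points of $E$. Let $v^k\in[-1,1]^N$ be the average of the individuals of deme $k$, and put
$$\bar v=\frac1m\sum_{k=1}^m v^k,\qquad\rho_i=\frac1m\sum_{k=1}^m v^k(i)^2 .$$
The *consensus* of the population is the string $\operatorname{sign}\bar v$, with $\operatorname{sign}0=1$.

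The *diversity* of locus $i$ is the probability that two individuals, drawn independently from one uniformly chosen deme, differ at $i$. It equals $(1-\rho_i)/2$.

**4. The Markov chain $(X_n^l)$.** The individuals of $X_0^l$ are independent and uniform on $E$. Given $X_n^l$, the individuals of $X_{n+1}^l$ are generated independently. Each individual of deme $k$ is produced in three stages.

4.1. *Crossover.* Two parents are drawn uniformly and independently from deme $k$ of $X^l_n$, and a mask $K$ is drawn. The child receives the loci in $K$ from the first parent and the other loci from the second.

4.2. *Mutation.* Each locus $i$ of the child is flipped independently with probability $\mu_i$, where
$$1-2\mu_i=\min\big(1,\sqrt{s/\rho_i}\,\big)$$
and $\rho_i$ is computed from $X_n^l$. Mutation at rate $\mu$ turns the diversity into $(1-(1-2\mu)^2\rho_i)/2$. Thus $\mu_i$ is the least rate that brings it to at least $(1-s)/2$.

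4.3. *Selection.* The child $x$ survives with probability $1-s+sf(x)$. If it dies, the three stages are repeated.

The function $f$ is used only in the last stage. The expected number of evaluations up to generation $T$ is at most $2m^2T=2l^{561}$.

**5. Convergence of the genetic algorithm.** Let $\chi$ be the consensus of $X_T^l$.

THEOREM 5.1 (Law of the consensus). *There is an absolute constant $l_0$ such that, for every fitness landscape in the sense of Definition 2.1 and every integer $l\ge\max(l_0,N,1/r)$,*
$$\forall A\subset E,\qquad\big|P(\chi\in A)-P(\operatorname{sign}\gamma\in A)\big|\le\frac1l ,$$
*where $\gamma$ has law $\mathcal N(C^*)$.*

The string $\operatorname{sign}\gamma$ is the random hyperplane rounding of $C^*$, and $C^*$ solves the relaxation up to $N/(2l)$. The theorem does not require $f$ to be quadratic. Let
$$\alpha=\min_{-1\le t<1}\frac{2\arccos t}{\pi(1-t)}=0.878\ldots$$

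COROLLARY 5.2 (Approximation ratios). *Assume the hypotheses of Theorem 5.1.*

(i) *If $f$ is a combination with nonnegative coefficients of the functions $1\pm x_ix_j$, then $\mathbb Ef(\chi)\ge\alpha\max f-N/l$. In particular, for every cut function,*
$$\mathbb E f(\chi)\ge(\alpha-2N/l)\max f .$$

(ii) *If $f$ is a positive semidefinite quadratic form, then $\mathbb Ef(\chi)\ge(2/\pi)\max f-N/l$.*

(iii) *If $f$ is the cut function of a bipartite graph with nonnegative integer weights, and $l\ge100NW^2$, then $\chi$ is a maximum cut with probability at least $9/10$.*

After the addition of one locus, (i) covers MAX 2SAT as well. Indeed, a clause with literals $y,z\in\{-1,1\}$ has indicator $\frac14[(1+y)+(1+z)+(1-yz)]$.

REMARK. The proof shows that, with high probability, the mean fitness of every deme remains $f_0+O(l^{-75})$ up to generation $T$. On average the individuals are no better than random strings. The good solution is held by the population as a whole.

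A genetic operator can transfer this solution to the individuals.

PROPOSITION 5.3. *Under the hypotheses of Theorem 5.1, merge the demes of $X_T^l$. Run $l$ further generations in which each of the $m^2$ new individuals is the locuswise majority of three independent uniform parents. With probability at least $1-2/l$, all the individuals of the last generation are equal to $\chi$.*

**6. Comparison with simulated annealing.** Simulated annealing for the maximum cut is the following process $(Y_n)$, with $Y_0$ uniform on $E$. At step $n$, an inverse temperature $\beta_n\ge0$ is fixed and a uniform vertex is then drawn. This vertex is flipped with probability $\min(1,e^{\beta_n\Delta})$, where $\Delta$ is the resulting change in the weight of the cut. We require $\beta_0\le\beta_1\le\cdots$. Apart from this, $\beta_n$ may depend on the graph and on the whole past.

THEOREM 6.1. *For every integer $g\ge20$, there is a bipartite graph with $N\le4g^{17}$ vertices and positive integer edge weights of total at most $N^2$ whose cut function satisfies, for every such schedule,*
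$$P\Big(\exists\,n\le e^{g/4}:\ f(Y_n)>\frac12+\frac3g\Big)\le144\,e^{-g/2}.$$

Here $\max f=1$. Even $e^{g/4}$ runs of length $e^{g/4}$ are therefore unlikely to produce anything appreciably better than a random cut. By Corollary 5.2(iii), the genetic algorithm with one-point or uniform crossover and $l=\max(l_0,100N^5)$ finds a maximum cut of the same graph with probability at least $9/10$.

**7. The sampling errors.** In Sections 7–11, we assume that $l\ge\max(N,1/r)$ and that $l$ exceeds a sufficiently large absolute constant.

Let $\nu_n^k$ be the empirical measure of deme $k$ at generation $n$, and let $v_n^k$ be its mean. Given the past, this deme is an independent sample from a law $Q_n^k$; the law $Q_0^k$ is uniform. Put
$$u_n^k=\frac{v_n^k}{\sqrt s},\qquad w_n^k=\frac{Q_n^k(x)}{\sqrt s},\qquad\xi_n^k=u_n^k-w_n^k,\qquad\Gamma_n=\frac1m\sum_ku_n^k(u_n^k)^{\mathsf T},$$
where $Q_n^k(x)$ is the mean of $Q_n^k$. Let $\bar\Gamma_n$ be the conditional expectation of $\Gamma_n$ given the past.

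Let $D_n$ be the diagonal matrix of the numbers $1-2\mu_i$ computed from $X_n^l$. Then
$$D_n(i,i)=\min\big(1,\Gamma_n(i,i)^{-1/2}\big),\qquad C_n:=D_n\Gamma_nD_n\in\mathcal C. \tag{2}$$

Let $\nu$ be a law on $E$ and $\pi$ a partition of the loci. We denote by $\nu^\pi$ the law of a string whose blocks are copied from independent samples of $\nu$. Coupling block by block gives
$$d(\nu^\pi,\nu'^{\,\pi})\le N\,d(\nu,\nu'). \tag{3}$$
Let $\mathcal F$ be the family of the functions $f$, $x_i$, $x_if$ and $x_ix_j$. They all take values in $[-1,1]$.

LEMMA 7.1. *With probability at least $1-l^{-2}$, the following hold for all $n\le T$ and all $k$.*

(a) *For every partition $\pi$ and every $\varphi\in\mathcal F$, $\ |(\nu_n^k)^\pi(\varphi)-(Q_n^k)^\pi(\varphi)|\le2sl^2$.*

(b) *The sum $S_n^k=\xi_0^k+\dots+\xi_n^k$ satisfies $|S_n^k|\le l^5$.*

(c) *If $m^{-1}\sum_kw_n^k(i)^2\le4$ for every $i$, then $\|\Gamma_n-\bar\Gamma_n\|_F\le sl^{-19}$.*

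PROOF. (a) Condition on the past. Under $(\nu_n^k)^\pi$, the blocks are copied from distinct members of the deme, except with probability at most $N^2/(2m)$. The expectation of $(\nu_n^k)^\pi(\varphi)$ is therefore within $N^2/m\le sl^2$ of $(Q_n^k)^\pi(\varphi)$.

By (3), changing one individual changes $(\nu_n^k)^\pi(\varphi)$ by at most $2N/m$. By the bounded differences inequality [14], a deviation $sl^2$ from the expectation has probability at most
$$2\exp\big(-ms^2l^4/(2N^2)\big)\le2e^{-l^3/2}.$$
There are only $e^{O(l\ln l)}$ choices of $n,k,\pi,\varphi$.

(b) By Hoeffding's lemma, each coordinate of $\xi_n^k$ is, given the past, centered and sub-Gaussian with variance proxy $1/(ms)=s/l$. Each coordinate of $S_n^k$ thus has variance proxy at most $(T+1)s/l\le2l^8$. Its modulus exceeds $l^{9/2}$ with probability at most $2e^{-l/4}$. The number of choices of $n$, $k$ and the coordinate is polynomial in $l$.

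(c) Condition on the past, so that the demes are independent. The $(i,j)$ entry of $\Gamma_n-\bar\Gamma_n$ is
$$\frac1m\sum_kw^k_n(i)\xi^k_n(j)+\frac1m\sum_kw^k_n(j)\xi^k_n(i)+\frac1m\sum_k\big(\xi^k_n(i)\xi^k_n(j)-\mathbb E\,\xi^k_n(i)\xi^k_n(j)\big).$$
Under the hypothesis, the first two terms are sub-Gaussian with variance proxy $4s/(lm)=4s^3/l^2$. Each exceeds $sl^{-20}/3$ in modulus with probability at most $2\exp(-l^{72}/72)$.

The third term has variance $O(s^2/m)=O(s^4)$. It exceeds the same level with probability $O(s^2l^{40})$. The sum of these probabilities over $i,j,n$ is $O(sl^{51})=O(l^{-59})$. $\square$

We denote by $\mathcal G$ the event of Lemma 7.1. The arguments of the next three sections are deterministic on $\mathcal G$.

**8. The role of the crossover.** Let $\pi_0$ be the partition into singletons, so that $\nu^{\pi_0}$ is the product law with the same mean as $\nu$. A deme of polynomial size can be far from this law in total variation. The crossover nevertheless makes the two almost agree on $\mathcal F$.

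LEMMA 8.1. *Assume $\mathcal G$. Let $n\le T$, and suppose that $\|I-D_t\|\le sl$ for all $t<n$. Then, for all $k$, $\pi$ and $\varphi\in\mathcal F$,*
$$\big|(\nu_n^k)^\pi(\varphi)-(\nu_n^k)^{\pi_0}(\varphi)\big|\le4sl^6 .$$

PROOF. We omit $k$. Let $\mathcal R\nu$ be the law of the crossover of two independent samples of $\nu$. Let $\pi'$ be obtained from $\pi$ by splitting each block with an independent mask, and let $\mathbb E'$ be the expectation over these masks. Then
$$(\mathcal R\nu)^\pi=\mathbb E'\nu^{\pi'}.$$
Let $c(\pi)$ be the number of pairs of loci lying in a common block. Each such pair is separated with probability at least $r$, so $\mathbb E'c(\pi')\le(1-1/l)c(\pi)$.

For $t<n$, the first child is mutated or rejected with probability at most $Nsl/2+s\le sl^2$. Hence $d(Q_{t+1},\mathcal R\nu_t)\le sl^2$. By (3) and Lemma 7.1(a),
$$\big|\nu_{t+1}^\pi(\varphi)-\mathbb E'\nu_t^{\pi'}(\varphi)\big|\le2sl^2+2Nsl^2\le4sl^3 .$$
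Put $\delta_t(\pi)=|\nu_t^\pi(\varphi)-\nu_t^{\pi_0}(\varphi)|$. Applying the last inequality to $\pi$ and to $\pi_0$, we obtain
$$\delta_{t+1}(\pi)\le\mathbb E'\delta_t(\pi')+8sl^3 .$$

We claim that $\delta_t(\pi)\le8sl^4c(\pi)$ for $t\le n$. This is trivial for $\pi_0$, so let $c(\pi)\ge1$. Since $Q_0$ is a product law, $\delta_0(\pi)\le4sl^2$. The induction step follows from
$$8sl^4(1-1/l)c(\pi)+8sl^3\le8sl^4c(\pi).$$
Finally, $c(\pi)\le l^2/2$. $\square$

**9. Expansion of one generation.** Put $L=I+sJ$. Let $H_n$ be the property
$$\forall t\le n,\ \forall k,\qquad\|I-D_t\|\le sl,\qquad|u_t^k|\le l^{17}.$$

LEMMA 9.1. *Assume $\mathcal G$ and $H_n$, where $n<T$. Then*
$$u_{n+1}^k=LD_nu_n^k+e_n^k+\xi_{n+1}^k,\qquad|e_n^k|=O(sl^{-19}), \tag{4}$$
$$\Gamma_{n+1}=LC_nL+\frac slI+R_n,\qquad\|R_n\|_F\le sl^{-15}. \tag{5}$$

PROOF. Fix a deme and write $\nu,v,D$ for $\nu_n^k,v_n^k,D_n$. Put $\theta=sl^{35}=l^{-75}$, so that $|v|_1^2\le Ns|u_n^k|^2\le\theta$.

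Let $\widetilde Q$ be the law of a child before selection. Its mean is exactly $Dv$. It is within distance $sl^2$ of $\mathcal R\nu$, which is a mixture of laws $\nu^\pi$. By Lemma 8.1,
$$\widetilde Q(\varphi)=\nu^{\pi_0}(\varphi)+O(\theta),\qquad\varphi\in\mathcal F .$$
The number $\nu^{\pi_0}(\varphi)$ is the value at $v$ of the multilinear expansion of $\varphi$. Its coefficients are bounded by $1$, so the terms of degree at least two contribute at most $e^{|v|_1}-1-|v|_1\le\theta$. Since $f$ is even, it has no term of degree one. Thus, for $i\neq j$,
$$\widetilde Q(f)=f_0+O(\theta),\qquad\widetilde Q(x_if)=f_0v(i)+(Jv)(i)+O(\theta),\qquad\widetilde Q(x_ix_j)=O(\theta).$$

The law $Q=Q_{n+1}^k$ has density proportional to $1-s+sf$ with respect to $\widetilde Q$. Using $|v-Dv|\le\theta$, we get
$$Q(x_i)=(Dv)(i)+s\,\frac{\widetilde Q(x_if)-(Dv)(i)\,\widetilde Q(f)}{1-s+s\widetilde Q(f)}=(LDv)(i)+O(s\theta).$$
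Division by $\sqrt s$ gives (4), because $\sqrt s\,\theta=sl^{-20}$.

We have $d(Q,\widetilde Q)\le s$ and $Q(x_i)=O(\sqrt\theta)$. The covariance matrix of $Q$ therefore has entries $\delta_{ij}+O(\theta)$. The conditional covariance of $\xi^k_{n+1}$ is this matrix multiplied by $s/l$.

Next, $w_{n+1}^k=LD_nu_n^k+e_n^k$, and the vectors $LD_nu_n^k$ have empirical second moment matrix $LC_nL$. The entries of $C_n$ are bounded by $1$, so
$$(LC_nL)(i,i)\le\Big(\sum_j|L_{ij}|\Big)^2\le(1+s\sqrt N)^2. \tag{6}$$
By the Cauchy–Schwarz inequality,
$$\Big\|\bar\Gamma_{n+1}-LC_nL-\frac slI\Big\|_F=O(\sqrt N\,sl^{-19}+s\theta)=O(sl^{-18}).$$
Inequality (6) also verifies the hypothesis of Lemma 7.1(c) at generation $n+1$, and (5) follows. $\square$

**10. The dynamics of the matrices $C_n$.** We must first show that $H_n$ persists up to time $T$. A bound of Gronwall type would lose the factor $e^{sT}$. We use instead the fact that (5) itself controls the products of the matrices $B_t=LD_t$.

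LEMMA 10.1. *Suppose that $D_0=I$ and that* (5) *holds at all times $t<n$. Then:*

(a) $\|I-D_t\|\le sl$ *for $t\le n$;*

(b) $C_t\succeq I/(10l^2)$ *for $1/s\le t\le n$;*

(c) $\|B_{n-1}\cdots B_t\|=O(l^{3/2})$ *for $t\le n$.*

PROOF. By (5) and (6), $\Gamma_t(i,i)\le(1+sl)^2$ for $t\le n$. With (2), this gives (a).

Let $a_t$ be the smallest eigenvalue of $C_t$. By (2), (5) and (a),
$$a_{t+1}\ge(1-sl)^2\Big((1-s)^2a_t+\frac sl-sl^{-15}\Big)\ge(1-4sl)a_t+\frac s{2l}.$$
Hence $a_t\ge(1-(1-4sl)^t)/(8l^2)$, which gives (b).

By (5), $B_t\Gamma_tB_t^{\mathsf T}=LC_tL\preceq\Gamma_{t+1}$. The product $U=B_{n-1}\cdots B_t$ therefore satisfies
$$U\Gamma_tU^{\mathsf T}\preceq\Gamma_n\preceq2lI.$$
For $t\ge1/s$, we have $\Gamma_t=D_t^{-1}C_tD_t^{-1}\succeq I/(10l^2)$, so $\|U\|^2\le20l^3$. Each factor of index less than $1/s$ has norm at most $1+s$. Together these factors multiply the norm by at most $e$. $\square$

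PROPOSITION 10.2. *On $\mathcal G$, we have $D_0=I$ and $H_T$ holds. Consequently,* (5) *holds for all $n<T$.*

PROOF. Lemma 7.1(a) gives $|u_0^k(i)|\le2\sqrt s\,l^2\le1/l$. Thus $D_0=I$ and $H_0$ holds.

Assume $H_n$, with $n<T$. Then (4) and (5) hold at all times $t\le n$, and Lemma 10.1 applies with $n+1$ in place of $n$. In particular, $\|I-D_{n+1}\|\le sl$.

The vectors $z_t=u_t^k-S_t^k$ satisfy $z_0=0$ and
$$z_{t+1}=B_tz_t+(B_t-I)S_t^k+e_t^k,\qquad\|B_t-I\|\le2sl.$$
Lemmas 7.1(b) and 10.1(c) yield
$$|u_{n+1}^k|\le l^5+O(l^{3/2})\,T\,(2sl^6+s)=O(l^{33/2}).$$
This is at most $l^{17}$ for $l$ large, so $H_{n+1}$ holds. $\square$

PROPOSITION 10.3. *On $\mathcal G$, $\ \Phi(C^*)-\Phi(C_T)\le2l^{-4}$.*

PROOF. Let $1/s\le n<T$. Write $C=C_n$, $\Delta=C_{n+1}-C_n$ and $D_{n+1}=I-s\Lambda$. The diagonal matrix $\Lambda$ has entries in $[0,l]$. If $\Lambda(i,i)>0$, then $C_{n+1}(i,i)=1$ by (2). Hence
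$$\forall C'\in\mathcal C,\qquad\langle\Lambda,C_{n+1}-C'\rangle\ge0. \tag{7}$$
Put
$$G=\nabla\Phi(C)-\Lambda=J-\Lambda+\frac1{2l}C^{-1}.$$
Lemma 10.1(b) gives $\|G\|=O(l)$, and so $\|G\|_F=O(l^2)$. Every matrix of $\mathcal C$ has Frobenius norm at most $l$. Expanding (2) and (5), we find
$$\Delta=s\Big((J-\Lambda)C+C(J-\Lambda)+\frac1lI\Big)+R'=s(GC+CG)+R',$$
where $\|R'\|_F=O(s^2l^3+sl^{-15})=O(sl^{-15})$. In particular, $\|\Delta\|_F=O(sl^2)$.

On the segment from $C_n$ to $C_{n+1}$, all eigenvalues are at least $1/(10l^2)$. The second derivative of $\Phi$ in the direction $\Delta$ is therefore $O(l^3\|\Delta\|_F^2)=O(s^2l^7)$. Taylor's formula and (7) with $C'=C$ give
$$\begin{aligned}\Phi(C_{n+1})-\Phi(C_n)&\ge\langle G,\Delta\rangle-O(s^2l^7)\\&\ge2s\operatorname{tr}(GCG)-O(sl^{-13})\ \ge\ \frac{s}{5l^2}\|G\|_F^2-O(sl^{-13}).\end{aligned} \tag{8}$$

Put $\varepsilon_n=\Phi(C^*)-\Phi(C_n)\ge0$. Concavity and (7) with $C'=C^*$ give
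$$\varepsilon_n\le\langle G+\Lambda,C^*-C\rangle\le2l\|G\|_F+\langle\Lambda,\Delta\rangle\le2l\|G\|_F+O(sl^4).$$
If $\varepsilon_n\ge l^{-4}$, it follows that $\|G\|_F\ge\varepsilon_n/(3l)$, and (8) yields
$$\varepsilon_{n+1}\le\varepsilon_n-\frac{s\,\varepsilon_n^2}{50\,l^4}.$$
So long as $\varepsilon_n\ge l^{-4}$, the quantity $1/\varepsilon_n$ thus gains at least $s/(50l^4)$ at each step. Hence $\varepsilon_n<l^{-4}$ at some time $n\le52l^8/s<T$.

By (8), one step increases $\varepsilon_n$ by at most $O(sl^{-13})$, and $\varepsilon_n$ decreases whenever it is at least $l^{-4}$. It therefore remains below $2l^{-4}$ until time $T$. $\square$

**11. The law of the consensus.**

PROOF OF THEOREM 5.1. Replacing every individual $x$ of one deme by $-x$ leaves the numbers $\rho_i$ unchanged. This operation commutes with crossover and mutation, and with selection because $f$ is even. It also preserves the initial law. The law of $X_T^l$ is thus invariant under the complementation of any set of demes.

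Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs, independent of the chain. By this invariance, the vector $\bar v$ of $X_T^l$ has the same law as $\sqrt{s/m}\,D_T^{-1}Z$, where
$$Z=\sum_{k=1}^m\sigma_ka^k,\qquad a^k=\frac{D_Tu_T^k}{\sqrt m}.$$
We have $\sum_ka^k(a^k)^{\mathsf T}=C_T$. On $\mathcal G$, Proposition 10.2 gives $|a^k|_1\le l^{18}/\sqrt m$.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For $A\subset E$, put
$$h(z)=\sum_{x\in A}\prod_{i=1}^N\psi(l^3x_iz_i).$$
The terms have disjoint supports. Therefore $0\le h\le1$, and the partial derivatives of order three of $h$ are $O(l^9)$.

Condition on the chain and assume $\mathcal G$. Following Lindeberg, replace the signs $\sigma_k$ one at a time by independent standard Gaussian variables. The first two moments agree, so the $k$th replacement changes $\mathbb Eh(Z)$ by $O(l^9|a^k|_1^3)$. The total change is $O(l^{63}/\sqrt m)\le l^{-2}$.

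The resulting vector has law $\mathcal N(C_T)$. By Lemma 2.2 and Proposition 10.3, this law is within distance $l^{-3/2}$ of $\mathcal N(C^*)$. The coordinates of $\gamma$ are standard Gaussian, so
$$\mathbb Eh(\gamma)\ge P(\operatorname{sign}\gamma\in A)-Nl^{-3}.$$
Removing the conditioning, we obtain
$$\mathbb Eh(Z)\ge P(\operatorname{sign}\gamma\in A)-3l^{-2}-l^{-3/2}.$$

If $h(Z)>0$, then $\operatorname{sign}Z\in A$ and $\min_i|Z_i|\ge l^{-3}/2$. The diagonal entries of $D_T$ lie in $(0,1]$, and $\sqrt{s/m}\,l^{-3}/2\ge l^2/m$. Consequently,
$$P\Big(\chi\in A,\ \min_i|\bar v(i)|\ge\frac{l^2}m\Big)\ge P(\operatorname{sign}\gamma\in A)-\frac1l. \tag{9}$$
Applying (9) to $A$ and to its complement proves the theorem. $\square$

**12. A landscape which traps simulated annealing.** Take two sets of vertices, called hubs, of sizes $q_1=g^{11}$ and $q_2=g^{17}$. Join every hub of the first set to every hub of the second by an edge of weight $1$. Attach a leaf to each hub. Its edge has weight $W_1=q_2/g$ on the first side and $W_2=q_1/g$ on the second.

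This graph is bipartite. It has $N=2(q_1+q_2)$ vertices and total weight $q_1q_2(1+2/g)\le N^2$. We reverse the spins of one class of the bipartition, so that an edge is cut exactly when its endpoints agree. Let $M_n^1$ and $M_n^2$ be the sums of the hub spins of the two sides at time $n$.

The edges to the leaves carry little of the total weight, but they lock the hubs. The first side is locked while the second is still disordered. The second is then locked before it responds appreciably to the first.

In the next lemma we fix one side and write $q,W,M_n$ for its parameters and its sum. The sum on the other side is $h_n$. The past at time $n$ includes $\beta_n$.

LEMMA 12.1. *Let $0<\eta\le1/100$ satisfy $\eta^2q\ge g$. Let $\tau$ be a stopping time such that, for all $n<\tau$,*
$$|h_n|\le W/2\qquad\text{and}\qquad\big(\beta_n|h_n|\le\eta\ \text{ or }\ \beta_nW\ge g\big).$$
*With probability at least $1-48e^{-g/2}$, we have $|M_n|\le10\eta q$ for all $n\le\min(\tau,e^{g/4})$.*

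PROOF. Call a hub and its leaf an intact pair if they agree, and a broken pair otherwise. Let $a_\pm$ and $b_\pm$ be the numbers of intact and broken pairs whose hub has spin $\pm1$. Put $A=a_+-a_-$ and $B=b_+-b_-$, so that $M_n=A+B$.

Let $n<\tau$. In a broken pair, either flip is accepted with probability $1$. In an intact pair, the flip of the leaf is accepted with probability $p=e^{-\beta_nW}$, and that of the hub with probability $p_\pm=pe^{\mp\beta_nh_n}$. Under either alternative of the hypothesis,
$$|p_\pm-p|\le2\eta p+e^{-g/2}.$$

Consider first $V=e^{\eta A}(\cosh\eta)^{b_++b_-}$. The two repairs of a broken pair multiply $V$ by $e^{\pm\eta}/\cosh\eta$, so they contribute nothing to its drift. The conditional expectation of $V_{n+1}/V_n-1$ is therefore
$$\frac{\sinh\eta}N\big(a_-(p+p_-)e^\eta-a_+(p+p_+)e^{-\eta}\big)\le\frac{\sinh\eta}N\big(2p(3\eta q-A)+2qe^{-g/2}\big).$$
If $A\ge3\eta q$, this is at most $e^{-g/2}$. If $A<3\eta q$, then $V_{n+1}\le e^{4\eta^2q}$. In both cases,
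$$\mathbb E(V_{n+1}\mid\text{past})\le(1+e^{-g/2})V_n+e^{4\eta^2q}. \tag{10}$$

Consider next $V=e^{\eta B}$. The variable $B$ moves by $\pm1$ with probabilities $c_\pm/N$, where
$$c_+=2b_-+a_+p+a_-p_-,\qquad c_-=2b_++a_+p_++a_-p .$$
Since $c_+\le2q$, the conditional expectation of $V_{n+1}/V_n-1$ is
$$\frac{1-e^{-\eta}}N(c_+e^\eta-c_-)\le\frac{1-e^{-\eta}}N\big(6\eta q-2B+qe^{-g/2}\big).$$
Distinguishing between $B\ge3\eta q$ and $B<3\eta q$, we obtain (10) again.

For both choices of $V$, the uniform start gives $\mathbb EV_0\le(\cosh\eta)^q\le e^{4\eta^2q}$. Iterating (10) yields
$$\mathbb E\big(V_n1_{\{n\le\tau\}}\big)\le3(n+1)e^{4\eta^2q},\qquad n\le e^{g/4}.$$
By Markov's inequality, the events $\{n\le\tau,\ A>5\eta q\}$ and $\{n\le\tau,\ B>5\eta q\}$ at time $n$ each have probability at most $3(n+1)e^{-g}$. The same argument applies to $-A$ and $-B$. Summing over $n\le e^{g/4}$ gives the result. $\square$

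PROOF OF THEOREM 6.1. Let $\tau'$ be the first time at which $\beta_nW_1\ge g$. Since the schedule is monotone, $\beta_nW_1<g$ holds exactly when $n<\tau'$. Let $\tau$ be the first time at which one of the following conditions fails:

(i) $|M_n^1|\le10g^{-5}q_1$;

(ii) $|M_n^2|\le10g^{-2}q_2$;

(iii) $|M_n^2|\le10g^{-8}q_2$ if $n<\tau'$.

For $n<\tau$, we have $|M_n^2|\le W_1/2$ and $|M_n^1|\le W_2/2$. We apply Lemma 12.1 three times.

1. Take the first side, $\eta=g^{-5}$ and the stopping time $\tau$. If $\beta_nW_1<g$, then (iii) gives $\beta_n|M_n^2|\le10g^{-6}\le\eta$.
2. Take the second side, $\eta=g^{-2}$ and the stopping time $\tau$. If $\beta_nW_2<g$, then (i) gives $\beta_n|M_n^1|\le10g^{-3}\le\eta$.
3. Take the second side, $\eta=g^{-8}$ and the stopping time $\min(\tau,\tau')$. Before this time $\beta_n<g^2/q_2$, so (i) gives $\beta_n|M_n^1|\le10g^{-9}\le\eta$.

In each case $\eta^2q\ge g$. The three conclusions hold together with probability at least $1-144e^{-g/2}$. On this event $\tau>e^{g/4}$, since otherwise (i)–(iii) would all hold at time $\tau$.

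For $n<\tau$, the weight of the cut is at most
$$\frac{q_1q_2+M_n^1M_n^2}2+\frac{2q_1q_2}g\le\Big(\frac12+\frac3g\Big)q_1q_2 .$$
The total weight exceeds $q_1q_2$, which completes the proof. $\square$

## APPENDIX

PROOF OF COROLLARY 5.2. In all three cases $f$ is quadratic. Lemma 2.2, applied to $C=xx^{\mathsf T}$, gives
$$F^*:=f_0+\tfrac12\langle J,C^*\rangle\ge\max f-\frac N{4l}.$$
Theorem 5.1 gives $\mathbb Ef(\chi)\ge\mathbb Ef(\operatorname{sign}\gamma)-1/l$. It remains to apply the rounding estimates of [7] and [16]. They rest on the fact that $\gamma_i$ and $\gamma_j$ have different signs with probability $\arccos(C^*_{ij})/\pi$.

(i) By the definition of $\alpha$, the expectation of $1\pm x_ix_j$ at $x=\operatorname{sign}\gamma$ is at least $\alpha(1\pm C^*_{ij})$. Hence $\mathbb Ef(\operatorname{sign}\gamma)\ge\alpha F^*$. We conclude with $N/4+1\le N$ and, for a cut function, $\max f\ge1/2$.

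(ii) Let $f(x)=x^{\mathsf T}Ax$ with $A\succeq0$. Then $\mathbb Ef(\operatorname{sign}\gamma)=(2/\pi)\langle A,\arcsin C^*\rangle$, where $\arcsin$ acts entrywise. Its power series and the Schur product theorem give $\arcsin C^*\succeq C^*$. Finally, $\langle A,C^*\rangle=F^*$.

(iii) We have $\arccos(-t)/\pi\le\sqrt{(1+t)/2}$ on $[-1,1]$. By Jensen's inequality,
$$1-\mathbb Ef(\operatorname{sign}\gamma)\le\sqrt{1-F^*}\le\sqrt{\frac N{4l}}\le\frac1{20W}.$$
A cut that is not maximum has $1-f\ge1/W$. Thus $\chi$ fails to be a maximum cut with probability at most $1/20+1/l\le1/10$. $\square$

PROOF OF PROPOSITION 5.3. By (9) with $A=E$, we have $\min_i|\bar v(i)|\ge l^2/m$ with probability at least $1-1/l$. Assume this and fix a locus, whose mean $y$ we may take to be positive. The next mean has conditional expectation $(3y-y^3)/2$. By Hoeffding's inequality, it stays within $l/m$ of this value in each of the $l$ generations, except with probability at most $2le^{-l^2/2}$.

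Outside this event, $y$ is multiplied by at least $5/4$ at each generation until it reaches $1/2$, and it then remains at least $1/2$. This takes $O(\ln l)\le l/2$ generations.

When $y\ge1/2$, the minority frequency $p=(1-y)/2$ has next conditional expectation $3p^2-2p^3\le3p/4$. The minority allele therefore survives with probability at most $m^2(3/4)^{\lfloor l/2\rfloor}+2le^{-l^2/2}$. The sum over the loci is less than $1/l$ for $l$ large. $\square$

## REFERENCES

[1] BOUMAL, N. (2016). Nonconvex phase synchronization. *SIAM J. Optim.* **26** 2355–2377.

[2] BURER, S. and MONTEIRO, R. D. C. (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* **95** 329–357.

[3] CERF, R. (1996). A new genetic algorithm. *Ann. Appl. Probab.* **6** 778–817.

[4] CERF, R. (2010). Critical control of a genetic algorithm. arXiv:1005.3390.

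[5] CHEN, Z., MIKULINCER, D., REICHMAN, D. and WEIN, A. S. (2023). Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554.

[6] DOERR, B., HAPP, E. and KLEIN, C. (2012). Crossover can provably be useful in evolutionary computation. *Theoret. Comput. Sci.* **425** 17–33.

[7] GOEMANS, M. X. and WILLIAMSON, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* **42** 1115–1145.

[8] JANSEN, T. and WEGENER, I. (2005). Real royal road functions—where crossover provably is essential. *Discrete Appl. Math.* **149** 111–125.

[9] JERRUM, M. (1992). Large cliques elude the Metropolis process. *Random Structures Algorithms* **3** 347–359.

[10] KHOT, S., KINDLER, G., MOSSEL, E. and O'DONNELL, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* **37** 319–357.

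[11] LAMBERT, M., CHEWI, S., BACH, F., BONNABEL, S. and RIGOLLET, P. (2022). Variational inference via Wasserstein gradient flows. *Advances in Neural Information Processing Systems* **35**.

[12] LELEU, T., YAMAMOTO, Y., MCMAHON, P. L. and AIHARA, K. (2019). Destabilization of local minima in analog spin systems by correction of amplitude heterogeneity. *Phys. Rev. Lett.* **122** 040607.

[13] LI, M. B. and ERDOGDU, M. A. (2023). Riemannian Langevin algorithm for solving semidefinite programs. *Bernoulli* **29** 3093–3113.

[14] MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

[15] NAGYLAKI, T. (1993). The evolution of multilocus systems under weak selection. *Genetics* **134** 627–647.

[16] NESTEROV, YU. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* **9** 141–160.

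[17] OPENAI (2026). A direct proof of optimal Max-Cut hardness. Preprint, github.com/openai/math.

[18] RABANI, Y., RABINOVICH, Y. and SINCLAIR, A. (1998). A computational view of population genetics. *Random Structures Algorithms* **12** 313–334.

[19] ROWE, J. E. and AISHWARYAPRAJNA (2019). The benefits and limitations of voting mechanisms in evolutionary optimisation. In *Foundations of Genetic Algorithms XV*. ACM.

[20] SASAKI, G. H. and HAJEK, B. (1988). The time complexity of maximum matching by simulated annealing. *J. ACM* **35** 387–403.

[21] SUDHOLT, D. (2005). Crossover is provably essential for the Ising model on trees. In *Proceedings of GECCO 2005* 1161–1167. ACM.

[22] URSEM, R. K. (2002). Diversity-guided evolutionary algorithms. In *Parallel Problem Solving from Nature VII* 462–471. Springer.

[23] ZHOU, Y., LAI, X. and LI, K. (2015). Approximation and parameterized runtime analysis of evolutionary algorithms for the maximum cut problem. *IEEE Trans. Cybern.* **45** 1491–1498.
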